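# Stochastic Submodular Maximization with Performance-Dependent Item Costs Has No 0.492-Approximation with Polynomially Many Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukunaga, Konishi, Fujita, and Kawarabayashi (2019) introduced a stochastic submodular maximization problem in which the cost of an item depends on its random performance, and an item may be selected only if its worst-case cost fits in the remaining budget. They gave a 0.110-approximation. We prove that no algorithm that evaluates the objective polynomially many times attains ratio 0.492, even with unlimited computation. The bound is unconditional and holds with two performance levels. It lies below both the ratio $1-1/e$ attainable for deterministic costs and the ratio $1/2-\epsilon$ known for correlated stochastic knapsack with linear rewards. Our budgets are exponential in the number of items, so the bound does not restrict algorithms whose number of evaluations is polynomial in the budget.

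## 1 Introduction

In the correlated stochastic submodular maximization problem (CSSMP) of Fukunaga et al. (2019), a policy selects items one at a time. Each selected item reveals a random performance level, which determines its cost and its contribution to a monotone lattice-submodular objective. The policy must never risk exceeding the budget. Fukunaga et al. achieved ratio $(1-e^{-1/4})/2>0.110$ against the best adaptive policy.

We ask how far this ratio can be raised. The two problems that CSSMP combines both admit much better ratios. With deterministic costs, the optimal ratio is $1-1/e\approx0.632$ (Nemhauser and Wolsey 1978; Sviridenko 2004). With random costs and linear rewards, Ma (2018) obtained $1/2-\epsilon$. To our knowledge, $1-1/e$ is the only published limit for CSSMP.

We show that neither ratio can be matched with polynomially many value queries. There is a constant $\kappa>0$ such that **no algorithm making at most $2^{n^\kappa}$ queries on $n$ items achieves ratio 0.492**. Only queries are counted. The bound therefore covers pseudo-polynomial algorithms like that of Fukunaga et al., which solve large linear programs but consult the objective only polynomially often.

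The proof has two phases. The deterministic phase builds a hard problem of selecting pairwise incomparable nodes in a tree. Its objective mixes two functions that share a hidden solution of value almost 1. An algorithm that has not found this solution can approach $1/2$ on the first function only if almost every leaf lies below a selected node. To do well on the second function, it must select sparingly near the root. Meeting both demands forces it to select more weight deep in the tree than the hidden solution does. A linear price on deep nodes then pushes its ratio below $1/2$.

The stochastic phase enforces both the tree constraint and the price with the single budget of CSSMP. Worst-case costs act as deadlines, and these encode the tree. The probability of the worst case encodes the price.

Our contributions are the following.

- We prove that CSSMP has no 0.492-approximation with polynomially many value queries.
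- We show how performance-dependent costs can impose an additional linear budget, with an arbitrarily small loss in the hardness ratio.
- We obtain the same query bound for a deterministic problem: monotone submodular maximization over disjoint intervals under one knapsack constraint.

Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 carry out the two phases. Section 6 states what remains open.

## 2 Related Work

Gupta et al. (2011) gave a $1/8$-approximation for stochastic knapsack with correlated sizes and rewards, and Ma (2018) improved it to $1/2-\epsilon$. Both algorithms are pseudo-polynomial. Fukunaga et al. (2019) handled submodular objectives by combining the stochastic continuous greedy algorithm of Asadpour and Nazerzadeh (2016) with contention resolution on the integer lattice. Yang et al. (2022) raised the ratio to $(1-e^{-1/2})/2\approx0.1967$, in a model that also lets a policy try an item that might overflow. Our bound concerns the original model, which forbids such attempts.

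The limit $1-1/e$ holds already for a cardinality constraint, both for value queries (Nemhauser and Wolsey 1978) and as an NP-hardness result (Feige 1998). Submodular maximization over disjoint intervals has constant-factor approximations (Feldman 2013; Chekuri and Quanrud 2023). General submodular Markov decision processes have nearly logarithmic hardness (Prajapat et al. 2024); see Rohwedder and Zenklusen (2026) for algorithms. That hardness does not carry over to CSSMP, which has a constant ratio.

We borrow several ideas. We hide the good solution by the symmetry-gap method of Mirrokni, Schapira, and Vondrák (2008) and Vondrák (2013), and Lemma 2 is a version of their smoothing lemma. Accumulating small losses over the levels of a tree follows Halperin and Krauthgamer (2003). Kapralov, Post, and Vondrák (2013) combined many hard coverage instances to reach $1/2$ in an online problem. Rapidly growing random sizes appear in the lower bound of Bansal and Nagarajan (2015) for stochastic orienteering.

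## 3 Setting

An instance of CSSMP has a set $I$ of $n$ items and an integer budget $C$. Item $i$ has an independent random state $\theta(i)\in\{1,\dots,B\}$. State $j$ has probability $p_i(j)>0$ and integer cost $c_i(j)$. The objective $f\colon\{0,\dots,B\}^I\to\mathbb R_+$ is monotone and lattice-submodular, meaning that $f(r)+f(r')\ge f(r\wedge r')+f(r\vee r')$.

A policy selects distinct items irrevocably and sees the state of each item upon selecting it. It earns $f(r)$, where $r(i)=\theta(i)$ for selected items and $r(i)=0$ for the others. The model includes the two assumptions of Fukunaga et al.

**Assumption 1.** *Every item satisfies $0\le c_i(1)\le\dots\le c_i(B)\le C$.*

**Assumption 2.** *Item $i$ may be selected only when the remaining budget is at least $c_i(B)$.*

We write $\mathrm{OPT}$ for the largest expected value of an adaptive policy.

**Algorithms.** An algorithm is given the budget, the costs, and the probabilities. It accesses $f$ through a value oracle, which it may query on any vector, before or between selections. It may be randomized, and its computation is unrestricted. It has ratio $\alpha$ if its expected value is at least $\alpha\cdot\mathrm{OPT}$ on every instance.

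## 4 Deterministic Phase

### 4.1 A Priced Selection Problem on a Tree

Consider a rooted tree and a set $E$ of *elements*, each owned by a non-root node. A set $S\subseteq E$ is *independent* if its elements have distinct owners and none of these owners is an ancestor of another. For prices $\ell\colon E\to\mathbb R_+$, let $\ell(S)=\sum_{e\in S}\ell(e)$.

**Theorem 1.** *There are positive constants $U,V,\Lambda,D,\kappa_0$ with $(V+\Lambda)/U<0.492$ such that, for every sufficiently large integer $m$, the following objects exist:*

- *a tree in which every non-root node owns an element, with $m\le|E|\le m^D$;*
- *positive prices $\ell$ that are multiples of $|E|^{-2}$ and are bounded by a constant;*
- *a fixed function $u^\circ$ and a random function $u$ from $2^E$ to $[0,1]$, both monotone submodular and zero on $\emptyset$.*

*They satisfy the following conditions.*

*(a) Every independent set $S$ has $u^\circ(S)\le V+\ell(S)$.*

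*(b) Every fixed $S\subseteq E$ has $\Pr[u(S)\ne u^\circ(S)]\le e^{-\kappa_0m}$.*

*(c) With probability at least $1-e^{-\kappa_0m}$, some independent set $O$ has $u(O)\ge U$ and $\ell(O)\le\Lambda$.*

The tree and the prices are not random. We prove Theorem 1 in the rest of this section. A superscript $\circ$ always marks a *reference* quantity, which does not depend on the hidden randomness.

### 4.2 Gates

A *gate* is a $C^2$ function $F\colon[0,1]^d\to[0,1]$ with $F(0)=0$, $\partial_aF\ge0$, and $\partial_a\partial_bF\le0$ for all coordinates $a,b$, including $a=b$.

**Lemma 1.** *If $F$ is a gate and $x_1,\dots,x_d\colon2^E\to[0,1]$ are monotone submodular, then so is $S\mapsto F(x(S))$.*

*Proof.* Monotonicity is clear. Let $S\subseteq S'$ and $e\notin S'$, and put $z=x(S'+e)-x(S')$. Then $0\le z\le x(S+e)-x(S)$. Since $F$ is nondecreasing and $\nabla F$ is nonincreasing,
$$F(x(S+e))-F(x(S))\ge F(x(S)+z)-F(x(S))\ge F(x(S')+z)-F(x(S')).\qquad\square$$

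Suppose that the coordinates are partitioned into *blocks*. Let $\bar x$ be obtained from $x$ by replacing each coordinate with the average of its block.

**Lemma 2.** *Let $F$ be a polynomial gate whose first partial derivatives agree within each block at every point with $x=\bar x$. For every $\epsilon>0$, there are $\delta\in(0,\epsilon]$ and a gate $\hat F$ such that $|\hat F-F|\le\epsilon$, and $\hat F(x)=\hat F(\bar x)$ whenever $\|x-\bar x\|_\infty\le\delta$.*

*Proof.* The function $G(x)=F(\bar x)$ is a gate. Put $Z=F-G$ and $\rho=\|x-\bar x\|_2$. By hypothesis, $Z$ and $\nabla Z$ vanish at $\bar x$. Hence $|Z(x)|=O(\rho^2)$ and $\|\nabla Z(x)\|=O(\rho)$.

Fix a smooth function $\xi\colon\mathbb R\to[0,1]$ that is 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. For $t\ge1$, let $\chi(x)=\xi((\ln\rho)/t)$, with $\chi=0$ when $\rho=0$. Then $\chi=0$ for $\rho\le e^{-2t}$ and $\chi=1$ for $\rho\ge e^{-t}$. Its first and second partial derivatives are $O(1/(t\rho))$ and $O(1/(t\rho^2))$, respectively.

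By the product rule, each first or second partial derivative $\partial(G+\chi Z)$ is within $M/t$ of $(1-\chi)\partial G+\chi\,\partial F$, where $M$ does not depend on $t$. With $s=\sum_ax_a$, consider
$$G+\chi Z+\frac Mt\Bigl(2ds-\frac{s^2}2\Bigr).$$
The last term has first derivatives at least $M/t$ and second derivatives $-M/t$, so the sum has the required signs. The sum vanishes at 0, depends only on $\bar x$ when $\rho\le e^{-2t}$, and tends uniformly to $F$ as $t\to\infty$. Divide it by its maximum if that exceeds 1. Then take $t$ large and $\delta=\min\{\epsilon,e^{-2t}/\sqrt d\}$. □

### 4.3 The Tree and the Hidden Solution

Let $K\ge16$ be an integer, to be fixed later, and put $N=\sum_{j=1}^KK^j$. Every internal node has $m$ *bundles* of children. A bundle contains $K^j$ children of *class* $j$ for each $j=1,\dots,K$. Every non-root node owns $K$ elements.

The root has *mass* 1, and the mass $\mu(v)$ of an internal node is divided equally among its $mN$ children. An element has the mass of its owner.

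For a descendant $w$ of $v$, let $P_v(w)$ be the product of $1-K^{-\mathrm{class}(w')}$ over the nodes $w'\ne v$ on the path from $v$ to $w$. We grow the tree in four stages. The root is the only *0-root*. Below a $k$-root $v$, with $k\le3$, each path continues until its first node $w$ with
$$P_v(w)\le\begin{cases}1/2+1/K&\text{if }k\le2,\\ 1/K&\text{if }k=3.\end{cases}$$
This node is a *$(k+1)$-root*, and $R(v)$ denotes the set of these nodes. The 4-roots are the leaves.

Each factor of $P_v(w)$ lies between $1-1/K$ and $1-K^{-K}$. Hence the height $H$ of the tree depends only on $K$, and $m\le|E|\le m^{H+1}$ for large $m$. Also, if $k\le2$ and $w\in R(v)$, then $P_v(w)\ge(1/2+1/K)(1-1/K)\ge1/2$. We set $\epsilon=1/(KH)$.

Let $E_v$ be the set of elements owned by proper descendants of $v$. For an independent set $S$, put
$$b_v(S)=\sum_{e\in S\cap E_v}\frac{\mu(e)}{\mu(v)}\in[0,1].$$
A node is *blocked* if it or one of its ancestors owns an element of $S$. Let $Q_k(S)$ be the total mass of the unblocked $k$-roots. Then $1=Q_0\ge Q_1\ge\dots\ge Q_4\ge0$. The difference $Q_k-Q_4$ is the mass of the elements of $S$ owned strictly below $k$-roots.

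**Hidden labels.** Let $L_1,\dots,L_{K+1}$ be disjoint sets with $|L_j|=K^j$, each with a distinguished *first* label. Independently for every bundle and every class $j$, we do the following.

1. Label the $K^{j+1}$ elements owned by the class-$j$ children of the bundle by a uniformly random bijection to $L_{j+1}$. The element with the first label is *special*, and its owner is *marked*.
2. Label these $K^j$ children by a bijection to $L_j$, chosen uniformly among those that give the first label to the marked child.

Each individual label is uniformly distributed in its label set.

Call $w$ *clear from $v$* if the path from $v$ to $w$ contains no marked node other than possibly $v$. This happens with probability $P_v(w)$. Let $O_v$ consist of the special elements of $E_v$ whose owner's parent is clear from $v$. This set is independent, and $O_v\cap E_w=O_w$ whenever $w$ is clear from $v$. The hidden solution is $O=O_{\rm root}$.

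Among the descendants $w$ of $v$ with a given sequence of classes, the fraction that is clear from $v$ is exactly $P_v(w)$, for every labeling. Membership in $R(v)$ depends only on this sequence. Therefore
$$Q_k(O)\le(1/2+1/K)^k\quad(k\le3),\qquad b_v(O_v)\ge1-1/K\quad(v\text{ the root or a 3-root}).\tag1$$

### 4.4 The First Function

Consider the polynomial gate
$$F(x,y)=\frac1N\Bigl(\sum_{a\in L_1}x_a+\sum_{j=2}^K\sum_{a\in L_j}(x_a+y_a-x_ay_a)\Bigr).$$
For each $j$, the $x$-variables indexed by $L_j$ form a block, and so do the $y$-variables. Let $\hat F$ be given by Lemma 2.

We define $h_v$ and $h_v^\circ$ from the leaves upward. Both are zero at a leaf. At an internal node $v$, let $h_v(S)=\hat F(x,y)$, where

- $x_a$ is the average of $h_w(S)$ over the $m$ children $w$ labeled $a$;
- $y_a$ is the fraction of the $m$ bundles whose element labeled $a$ lies in $S$.

Let $h^\circ_v(S)=\hat F(x^\circ,y^\circ)$, where for $a\in L_j$,

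- $x_a^\circ$ is the average of $h^\circ_w(S)$ over all class-$j$ children $w$;
- $y_a^\circ$ is the fraction of the elements owned by class-$(j-1)$ children that lie in $S$.

By Lemma 1, both functions are monotone submodular. They depend only on $S\cap E_v$ and vanish when this set is empty.

Informally, a label can be covered from below a child or by an element. The special elements of class $j$ cover exactly the label that $O_v$ gives up in class $j+1$. An uninformed solution cannot arrange this match, and its value is governed by
$$\phi(b)=b-b^2/2.$$

**Lemma 3.** *Let $v$ have height $d$. Every independent set $S$ satisfies*
$$h^\circ_v(S)\le\phi(b_v(S))+b_v(S)/K+\epsilon d.$$
*For every labeling, $h_v(O_v)\ge(1-1/K)\,b_v(O_v)-\epsilon d$.*

*Proof.* We use induction on $d$. Both claims are trivial at a leaf.

For the second claim, $O_v$ gives $y_a=1$ at the first label of each of $L_2,\dots,L_K$. Every other summand of $F$ is at least $x_a$. With sums over the unmarked children $w$, we get
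$$h_v(O_v)\ge\frac{K-1}N+\frac1{mN}\sum_wh_w(O_w)-\epsilon,\qquad b_v(O_v)=\frac KN+\frac1{mN}\sum_wb_w(O_w).$$
The claim follows from the induction hypothesis.

For the first claim, put $W_j=K^j/N$. Let $z_j$ be the fraction of class-$j$ children that own an element of $S$. Let $t_j$ be the average of $b_w(S)$ over the other class-$j$ children, or 0 if there are none. Then
$$b:=b_v(S)=\sum_jW_j\bigl(z_j+(1-z_j)t_j\bigr).$$

Put $X_j=(1-z_j)\phi(t_j)$. Nothing is selected below a child that owns an element of $S$. So induction and the concavity of $\phi$ give
$$x_a^\circ\le X_j+(1-z_j)t_j/K+\epsilon(d-1)\qquad(a\in L_j).$$
Moreover, $y_a^\circ=z_j/K$ for $a\in L_{j+1}$, and $W_{j+1}=KW_j$. Hence
$$h_v^\circ(S)\le Y+\frac1K\sum_jW_j(1-z_j)t_j+\epsilon d,\quad\text{where}\quad Y=\sum_jW_jX_j+\sum_{j<K}W_jz_j(1-X_{j+1}).$$
It remains to show that
$$Y\le\phi(b)+\frac1K\sum_jW_jz_j.\tag2$$

Let $\tau(t)=b^2/2+(1-b)t$ be the tangent to $\phi$ at $b$, and put $\Delta_j=|t_j-b|$. Then $\tau(t_j)=\phi(t_j)+\Delta_j^2/2$ and $\tau(1)=1-\phi(b)\ge0$. Since $\tau$ is affine,
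$$\phi(b)=\sum_jW_j\bigl((1-z_j)\tau(t_j)+z_j\tau(1)\bigr).$$
Subtracting this from $Y$ and dropping the term $-W_Kz_K\tau(1)$, we obtain
$$Y-\phi(b)\le\sum_{j<K}W_jz_j\bigl(\phi(b)-X_{j+1}\bigr)-\frac12\sum_jW_j(1-z_j)\Delta_j^2.$$

On $[0,1]$, the function $\phi$ is 1-Lipschitz and at most $1/2$. Thus $\phi(b)-X_{j+1}\le z_{j+1}/2+(1-z_{j+1})\Delta_{j+1}$, and
$$Y-\phi(b)\le\sum_{j<K}\Bigl[\frac{W_jz_jz_{j+1}}2+(1-z_{j+1})\Bigl(W_jz_j\Delta_{j+1}-\frac{W_{j+1}\Delta_{j+1}^2}2\Bigr)\Bigr].$$
The first term in the brackets is at most $W_{j+1}z_{j+1}/(2K)$. Maximizing over $\Delta_{j+1}$ bounds the second by $(W_jz_j)^2/(2W_{j+1})\le W_jz_j/(2K)$. Summing over $j$ proves (2). □

Write $h$ and $h^\circ$ for the functions at the root, and let $\Phi(Q)=(1-Q_4^2)/2$. Since $b_{\rm root}=1-Q_4$, Lemma 3 and (1) give
$$h^\circ(S)\le\Phi(Q(S))+2/K\quad\text{for independent }S,\qquad h(O)\ge1-3/K.\tag3$$

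### 4.5 The Second Function

Apply Lemma 2 to $J(x_1,x_2)=x_1+x_2-x_1x_2$, with one block, to obtain $\hat J$. From now on, $\delta$ is the smaller of the values obtained for $\hat F$ and $\hat J$.

At a 3-root $v$, let $g_v=h_v$ and $g_v^\circ=h_v^\circ$. Now let $v$ be a $k$-root with $k\le2$. Each $w\in R(v)$ that is clear from $v$ receives color 1 with probability $1/(2P_v(w))$, by an independent coin. All remaining nodes of $R(v)$ receive color 2. Thus each node has color 1 with overall probability exactly $1/2$. Define
$$g_v(S)=\hat J(x_1,x_2),\qquad x_a=\min\Bigl\{1,\ 2(1-\epsilon)\sum_{w\in R(v)\text{ of color }a}\frac{\mu(w)}{\mu(v)}g_w(S)\Bigr\},$$
$$g^\circ_v(S)=\hat J(x^\circ,x^\circ),\qquad x^\circ=(1-\epsilon)\sum_{w\in R(v)}\frac{\mu(w)}{\mu(v)}g^\circ_w(S).$$
Truncation at 1 preserves monotone submodularity, so Lemma 1 applies. Again, both functions depend only on $S\cap E_v$ and vanish when this set is empty. Write $g$ and $g^\circ$ for the functions at the root.

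Call the coloring *balanced* if, for every $k$-root $v$ with $k\le2$, the nodes of color 1 in $R(v)$ have mass at least $(1/2-\epsilon)\mu(v)$.

On the set $\mathcal Q=\{Q:1=Q_0\ge Q_1\ge\dots\ge Q_4\ge0\}$, define
$$\Gamma_3=(Q_3-Q_4)-\frac{(Q_3-Q_4)^2}{2Q_3},\qquad\Gamma_k=2\Gamma_{k+1}-\frac{\Gamma_{k+1}^2}{Q_k}\quad(k=2,1,0),$$
with $0/0=0$. On the cone $0\le s\le q$, the maps $s-s^2/(2q)$ and $2s-s^2/q$ are jointly concave, are nondecreasing in both variables, and take values in $[0,q]$. Hence each $\Gamma_k$ is concave on $\mathcal Q$ and lies in $[0,Q_k]$.

**Lemma 4.** *Every independent set $S$ satisfies $g^\circ(S)\le\Gamma_0(Q(S))+30/K$. If the coloring is balanced, then $g(O)\ge1-15/K$.*

*Proof.* Let $G_k$ be the sum of $\mu(v)g_v^\circ(S)$ over the $k$-roots $v$. Blocked nodes contribute zero, so $G_k\le Q_k$.

The unblocked 3-roots have mass $Q_3$, and $\mu(v)b_v(S)$ sums to $Q_3-Q_4$ over them. Lemma 3 and Jensen's inequality therefore give $G_3\le\Gamma_3+2/K$.

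The function $J(s,s)=2s-s^2$ is increasing and concave on $[0,1]$. For $k\le2$, Jensen's inequality over the unblocked $k$-roots gives
$$G_k\le2G_{k+1}-G_{k+1}^2/Q_k+\epsilon.$$
The right side is nondecreasing and 2-Lipschitz in $G_{k+1}\in[0,Q_k]$. Three applications yield $G_0\le\Gamma_0+16/K+7\epsilon$, which proves the first claim.

For the second claim, Lemma 3 and (1) give $g_v(O_v)\ge1-3/K$ at every 3-root. Let $v$ be a $k$-root with $k\le2$. Each node $w\in R(v)$ of color 1 is clear from $v$, so $g_w(O_v)=g_w(O_w)$. Balance and $J(x_1,x_2)\ge x_1$ imply
$$g_v(O_v)\ge(1-\epsilon)(1-2\epsilon)\min_{w\in R(v)}g_w(O_w)-\epsilon\ge\min_{w\in R(v)}g_w(O_w)-4\epsilon.$$
Hence $g(O)\ge1-3/K-12\epsilon\ge1-15/K$. □

### 4.6 Combining the Two Functions

We first show that a fixed query is very unlikely to reveal anything.

**Lemma 5.** *For each $K$, there is $\kappa_0>0$ such that the following hold for large $m$. For every fixed $S\subseteq E$, with probability at least $1-e^{-\kappa_0m}$, both $h(S)=h^\circ(S)$ and $g(S)=g^\circ(S)$. The coloring is balanced with probability at least $1-e^{-\kappa_0m}$.*

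*Proof.* At each use of $\hat F$ or $\hat J$, form a *test vector* by the formula for the true input, with two changes. Replace the values $h_w(S)$ or $g_w(S)$ by their reference values, and omit the truncation at 1. Averaging the test vector over blocks gives exactly the reference input.

Reference values are not random. Each coordinate of a test vector is therefore a sum of $m$ independent terms in $[0,2/m]$, one for each bundle together with the subtrees below it. Its mean is the reference coordinate, because individual labels and colors are uniform. By Hoeffding's inequality, it deviates from this mean by more than $\delta$ with probability at most $2e^{-\delta^2m/2}$.

There are polynomially many coordinates in $m$. So, except with probability $e^{-\Omega(m)}$, none deviates by more than $\delta$. In that event, we claim that all true values equal their reference values.

Suppose that this holds for the values entering a gate. Then its true input is its test vector; for $\hat J$, truncation is inactive because $x^\circ+\delta\le1$. By Lemma 2, its output is the reference output. The claim follows by induction.

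Finally, the relative mass of color 1 in $R(v)$ is a sum of $m$ independent terms in $[0,1/m]$ and has mean $1/2$. Hoeffding's inequality and a union bound give the statement on balance. □

Both $\Phi$ and $\Gamma_0$ are at least $1/2$ at $Q=(1,1,1,1,0)$. However, this point places mass 1 below the 3-roots, where $O$ places only about $1/8$. The next lemma puts a price on such excess.

**Lemma 6.** *There are absolute constants $\omega\in[0,1]$ and $\lambda_1,\lambda_2,\lambda_3\ge0$ such that every $Q\in\mathcal Q$ satisfies*
$$\omega\Phi(Q)+(1-\omega)\Gamma_0(Q)\le0.4918+\sum_{k=1}^3\lambda_k\bigl(Q_k-Q_4-2^{-k}\bigr).\tag4$$

*Proof.* Consider maximizing $t$ over $(Q,t)\in\mathcal Q\times\mathbb R$ subject to
$$t\le\Phi(Q),\qquad t\le\Gamma_0(Q),\qquad Q_k-Q_4\le2^{-k}\quad(k=1,2,3).$$
We claim that the optimum is at most $0.4918$. If $Q_4\ge0.129$, then $\Phi(Q)<0.4917$. Otherwise $Q_3\le0.254$, $Q_2\le0.379$, and $Q_1\le0.629$. The monotonicity noted before Lemma 4 then gives
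$$\begin{aligned}
\Gamma_3&\le0.125-0.125^2/0.508<0.0943,\\
\Gamma_2&\le2(0.0943)-0.0943^2/0.379<0.1652,\\
\Gamma_1&\le2(0.1652)-0.1652^2/0.629<0.2871,\\
\Gamma_0&\le2(0.2871)-0.2871^2<0.4918.
\end{aligned}$$

The program is convex, and its five constraints are strict at $Q=(1,\dots,1)$ and $t=-1$. By Slater's theorem, there are nonnegative multipliers for which the Lagrangian is at most $0.4918$ on all of $\mathcal Q\times\mathbb R$. Since $t$ is unrestricted, the first two multipliers sum to 1. This is (4). □

*Proof of Theorem 1.* Let $u=\omega h+(1-\omega)g$ and $u^\circ=\omega h^\circ+(1-\omega)g^\circ$. For an element $e$, let $\lambda(e)$ be the sum of $\lambda_k$ over those $k\in\{1,2,3\}$ for which its owner lies strictly below a $k$-root. Let $\ell(e)$ be the least multiple of $|E|^{-2}$ strictly greater than $\mu(e)\lambda(e)$. Every independent set $S$ then satisfies
$$0\le\ell(S)-\sum_k\lambda_k\bigl(Q_k(S)-Q_4(S)\bigr)\le1/|E|\le1/K.$$

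Put
$$U=1-\frac{15}K,\qquad V=0.4918-\sum_k\lambda_k2^{-k}+\frac{30}K,\qquad\Lambda=\sum_k\lambda_k\Bigl(\frac12+\frac1K\Bigr)^k+\frac1K.$$
The left side of (4) is zero at $Q=(1,\dots,1)$, so $V>0$. The multipliers do not depend on $K$, so $(V+\Lambda)/U$ tends to $0.4918$ as $K\to\infty$. Fix $K$ for which this ratio is below $0.492$, and let $D=H+1$.

Condition (a) follows from (3) and Lemmas 4 and 6. Condition (b) follows from Lemma 5. Condition (c) follows from (1), (3), and Lemmas 4 and 5. □

## 5 Stochastic Phase

We now prove the main result.

**Theorem 2.** *There is a constant $\kappa>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $2^{n^\kappa}$ value queries, there is an $n$-item instance of CSSMP, under Assumptions 1 and 2, on which its expected value is less than $0.492\cdot\mathrm{OPT}$. The instance has $B=2$, budget $C\le2^{n+1}$, and probabilities with $O(\log n)$ bits.*

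### 5.1 Construction of the Instance

We place copies of the tree in sequence and discount their values geometrically. Each item ends the process with probability proportional to its price. We choose the discount so that a policy facing $u^\circ$ gains nothing by changing how much price it pays.

Take the objects of Theorem 1. Choose a rational constant $\sigma>0$ small enough that $\sigma\Lambda<1$ and $\sigma\ell(e)<1$ for all $e$. Put
$$\gamma=\frac1{1+\sigma V},\qquad\beta=\gamma(1-\sigma\Lambda).$$
By taking $\sigma$ small and then an integer constant $T$ large, we ensure that
$$\alpha:=\frac{V+\Lambda}{U(1-\sigma\Lambda)(1-\beta^T)}<0.492.\tag5$$

Take copies $0,\dots,T-1$ of the tree. The items are all their elements, so $n=T|E|$. Number the leaves $1,\dots,L$, copy by copy and in depth-first order within each copy. Note that $L\le n$. The leaves in the subtree of the owner of item $i$ form an interval $[s_i,e_i]$. Set
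$$C=2^{L+1},\qquad c_i(1)=2^{e_i},\qquad c_i(2)=C-2^{s_i}+1,\qquad p_i(2)=\sigma\ell(i)=1-p_i(1).$$
Since $c_i(1)\le2^L<c_i(2)\le C$, Assumption 1 holds.

For $r\in\{0,1,2\}^I$, let $S_t(r)\subseteq E$ be the support of $r$ within copy $t$. Define
$$f(r)=\sigma\sum_{t=0}^{T-1}\gamma^tu(S_t(r)),\qquad f^\circ(r)=\sigma\sum_{t=0}^{T-1}\gamma^tu^\circ(S_t(r)).$$
Taking supports turns $\vee$ and $\wedge$ into union and intersection. Hence both functions are monotone and lattice-submodular. The objective $f$ is the only part of the instance that depends on the hidden randomness.

### 5.2 Analysis

**Lemma 7.** *Every policy selects items with disjoint intervals, from left to right, and selects nothing after an item in state 2. Conversely, any sequence of items with disjoint intervals can be selected from left to right until state 2 first occurs.*

*Proof.* By Assumption 2, item $i$ may be selected exactly when the amount spent is less than $2^{s_i}$. After item $i$ is selected, at least $2^{e_i}$ has been spent, so every later item $i'$ has $s_{i'}>e_i$. After state 2, more than $2^L$ has been spent, so no item may be selected.

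Conversely, suppose that all earlier items had state 1 and distinct right ends below $s_i$. Their total cost is at most $\sum_{j=1}^{s_i-1}2^j<2^{s_i}$, so $i$ may be selected. □

In particular, the items selected in each copy form an independent set.

**Lemma 8.** *Every policy has expected $f^\circ$-value at most $1/\gamma$.*

*Proof.* Let $S_t$ be the set selected in copy $t$. Let $q_t$ be the probability that no selected item from copies $0,\dots,t-1$ has state 2.

At most one selected item has state 2. Also, the state of an item is independent of the decision to select it. Therefore
$$q_t-q_{t+1}=\sum_{i\text{ in copy }t}\Pr[i\text{ is selected}]\,p_i(2)=\sigma\,\mathbb E[\ell(S_t)].$$

If state 2 occurred in an earlier copy, then $S_t$ is empty. Condition (a) thus gives
$$\sigma\,\mathbb E[u^\circ(S_t)]\le\sigma Vq_t+q_t-q_{t+1}=q_t/\gamma-q_{t+1}.$$
Multiply by $\gamma^t$ and sum over $t$. The sum telescopes to at most $q_0/\gamma=1/\gamma$. □

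**Lemma 9.** *If the event in condition (c) occurs, then the instance with objective $f$ has $\mathrm{OPT}\ge1/(\alpha\gamma)$.*

*Proof.* Select the items of $O$ in every copy, from left to right, until state 2 occurs. By Lemma 7, this is a valid policy. Within one copy, all these items have state 1 with probability at least $1-\sigma\Lambda$. Since $1-\beta=\gamma\sigma(V+\Lambda)$, the expected value is at least
$$\sigma U\sum_{t=0}^{T-1}\gamma^t(1-\sigma\Lambda)^{t+1}=\frac{\sigma U(1-\sigma\Lambda)(1-\beta^T)}{1-\beta}=\frac1{\alpha\gamma}.\qquad\square$$

*Proof of Theorem 2.* Let $\kappa=1/(2D)$. Since $n\le Tm^D$, the algorithm makes $2^{O(\sqrt m)}$ queries.

Fix its random bits and the states of all items, and run it with the oracle $f^\circ$. Its queries and its final vector do not depend on $u$. Apply condition (b) to the $T$ supports of each of these vectors. By a union bound, $f$ and $f^\circ$ agree on all of them, except with probability $2^{O(\sqrt m)}e^{-\kappa_0m}=o(1)$. When they agree, the run with oracle $f$ is identical and earns the same value.

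Now average over the random bits and the states. Since $0\le f\le\sigma T$, Lemma 8 shows that the algorithm's expected value, averaged over $u$, is at most $1/\gamma+o(1)$. The event in condition (c) has probability $1-o(1)$. So for some $u$ in this event, the expected value is at most $1/\gamma+o(1)$.

By Lemma 9, the ratio on this instance is at most $\alpha+o(1)$. The error term does not depend on the algorithm, so (5) proves the theorem for all large $m$. □

The same construction gives a bound for a deterministic problem.

**Corollary 1.** *Consider maximizing a monotone submodular function over sets of pairwise disjoint intervals that also satisfy one knapsack constraint. No algorithm making polynomially many value queries has ratio 0.492, even if the intervals form a laminar family.*

*Proof.* Use the intervals of one copy of the tree, the objective $u$, and the constraint $\ell(S)\le\Lambda$. By condition (a), every feasible set has $u^\circ(S)\le V+\Lambda$. By the argument above, the algorithm earns at most $V+\Lambda+o(1)$ for some $u$ whose optimum is at least $U$. □

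## 6 Conclusion

We showed that the ratio of Fukunaga et al. cannot be raised to 0.492 with polynomially many value queries. In this model, CSSMP is strictly harder than submodular maximization under a deterministic knapsack constraint.

We do not determine the optimal ratio, and we do not claim that 0.492 is tight. The proof also depends on two features of the instances. Their budgets are exponential in $n$, so it does not show whether $\mathrm{poly}(n,C)$ queries suffice for ratio $1/2$. Their deadlines come from Assumption 2, so it gives no bound for the model of Yang et al. (2022), in which a policy may risk an overflow.
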